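\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,theorem,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\DeclareMathOperator{\tr}{tr}

\allowdisplaybreaks

\title{Entangled Blind Box: The Asymptotic Zero-Error Capacity of Entanglement-Assisted Random Symmetric Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In random symmetric private information retrieval (RSPIR), also called the digital blind box, a user who sends no query receives exactly one of $K$ replicated messages, and the databases do not learn which one. If the databases share only classical randomness, the rate must vanish as $K$ grows. We show that shared entanglement keeps the rate constant, although every answer remains a classical string. For $N$ databases, any $T<N$ of which may collude, and for every $K$, we give a zero-error, perfectly private scheme whose rate approaches $\frac{1}{2(T+1)}$ for long messages. We prove an asymptotically matching converse for arbitrary finite-dimensional shared states and arbitrary measurements. Thus, for fixed $N$ and $T$, the zero-error capacity with classical answers tends to $\frac{1}{2(T+1)}$ as $K\to\infty$. For two databases, it lies between $\frac14$ and $\frac{K+4}{4K-2}$. In the same limit, our scheme also minimizes the total entropy of the databases' shares of the state among all schemes of nonvanishing rate; for two databases it uses two EPR pairs per message bit. Without entanglement, the zero-error rate is $O(K^{-T/(T+1)})$ even with quantum answers. Hence, the capacity gain due to entanglement is unbounded.
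\end{abstract}

\section{Introduction}

A blind box is a sealed package that holds one item from a known collection. The buyer cannot choose the item, gets no other item, and is the only one who finds out what was sold. Shipping a physical blind box costs about as much as shipping one item, however large the collection is. We ask whether a digital blind box can have the same property.

The digital problem belongs to the family of private information retrieval (PIR) \cite{CGKS,SJPIR}, in which one of $K$ messages is fetched from $N$ replicated databases while its identity is hidden from them. Symmetric PIR (SPIR) \cite{GIKM,SJSPIR} also hides the other messages from the user. When any $T$ databases may collude, the SPIR capacity is $1-\frac{T}{N}$ for every $K\geq2$ \cite{SJSPIR,WS}. These schemes, like the recent schemes with very small total communication in \cite{BPP}, depend on correlated queries prepared by the user.

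Wang and Ulukus \cite{WU} removed the queries and obtained random SPIR (RSPIR), their model of the digital blind box. Each database draws a random index on its own, and the indices together decide which message is delivered. For two databases, they obtained the capacity $\frac12$ for $K=2$ and $\frac13$ for $K=3,4$, along with the common randomness that these rates require. Their general scheme has rate $\frac1K$, and they left $K\geq5$ open.

Some decay with $K$ is classically unavoidable. Without database privacy, retrieval with no queries is known as one-round random-index PIR \cite{GHMNY}. For two databases, Kolby, Roy, Sternad and Yakoubov \cite{KRSY} proved a square-root lower bound on its communication and gave a sublinear scheme. When the messages are bits and the delivered index is the sum of the two random indices, this is the addressing problem of the simultaneous messages model. That problem has an $\Omega(\sqrt K)$ lower bound \cite{PRS,BGKL} and, over $\mathbb{Z}_2^n$, an $O(K^{0.73})$ protocol \cite{AL}.

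A separate line of work lets the databases share entanglement and answer with quantum systems. The SPIR capacity then becomes $\min\{1,2(1-\frac TN)\}$ \cite{SH1,SH2}. This gain is at most two. It is a distributed form of superdense coding, as formalized in \cite{Nsum}. Much larger savings from entanglement are known in communication complexity; see \cite{GMPY} and its references for private simultaneous messages.

In this paper, we study RSPIR with entangled databases and \emph{classical} answers. As in \cite{WU}, decoding has zero error and privacy is perfect. We determine the asymptotic capacity for all fixed $1\leq T<N$: as $K\to\infty$, it equals $\frac{1}{2(T+1)}$. This rate can be approached for every $K$ by using long messages. We also determine the asymptotically minimal entropy of the shared resource, which takes the place of the minimal common randomness in \cite{WU}. In particular, two entangled databases can deliver a blind box for about four times the length of its content, whatever the size of the collection, while two unentangled databases need $\Omega(\sqrt K)$ times that length.

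The scheme draws on three known ideas: the measurements of the Mermin--Peres magic square \cite{Mermin,Peres}, gate teleportation \cite{GC}, and the monomial subspaces of asymptotic interference alignment \cite{CJ}. We combine them through the observation that, in a polynomial ring of characteristic two, the shifts of a large subspace can nearly coincide while the shifts of its space of squares are linearly independent. The former determine the download, and the latter carry the messages. The converse is a quantitative form of the fact that no pseudo-telepathy game gives one player only two inputs \cite{GMS}.

\section{Entanglement-Assisted RSPIR: \\ Problem Formulation}\label{sec:model}

Fix integers $1\leq T<N$ and $K\geq2$. All logarithms are to base $2$. Each of $N$ databases stores the messages $W=(W_1,\dots,W_K)$, which are independent and uniform on $\{0,1\}^L$,
\begin{align}
H(W)=H(W_1)+\dots+H(W_K)=KL.
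\end{align}
The binary alphabet is a convenience. Other messages can be written in binary with less than one extra bit, and our converses hold for any message alphabet of size $2^L$.

The databases share a finite-dimensional $N$-partite quantum state $\rho$, which may be mixed. It does not depend on $W$, and the user holds no system correlated with it. Let $\rho_n$ be the reduced state of database $n$. We measure the shared resource by
\begin{align}
S_n=-\tr(\rho_n\log\rho_n),\qquad S=S_1+\dots+S_N.
\end{align}

Database $n$ draws an index $a_n$ uniformly from a finite set $[M_n]$, independently of everything else. It then measures its share of $\rho$ with a POVM that may depend on $a_n$ and $W$. The outcome $A_n$ belongs to a fixed finite alphabet $\mathcal A_n$, and $(a_n,A_n)$ is sent to the user. There is no other communication. A public table $\theta$ assigns a message index $\theta(a)\in[K]$ to each tuple $a=(a_1,\dots,a_N)$.

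For every fixed $a$, the answers must determine the assigned message,
\begin{align}
\text{[random reliability]}\quad H(W_{\theta(a)}|A_{1:N})=0. \label{rel}
\end{align}
Thus, there is a decoder $f_a$, defined on all answer tuples, such that $f_a(A_{1:N})=W_{\theta(a)}$ with probability one. For every fixed $a$, the answers must also be independent of the collection $W_{\bar\theta(a)}$ of the other $K-1$ messages,
\begin{align}
\text{[database privacy]}\quad I(W_{\bar\theta(a)};A_{1:N})=0. \label{dbp}
\end{align}
By \eqref{rel} and \eqref{dbp}, $W_{\bar\theta(a)}$ is independent of $(A_{1:N},W_{\theta(a)})$. Hence, the distribution of $A_{1:N}$ given $W=w$ depends on $w$ only through $w_{\theta(a)}$.

Finally, for every $\mathcal T\subset[N]$ with $|\mathcal T|\leq T$, every value of $a_{\mathcal T}$ and every $k\in[K]$, we require
\begin{align}
\text{[user privacy]}\quad P(\theta(a)=k\,|\,a_{\mathcal T})=\frac1K. \label{up}
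\end{align}
Measurements made outside $\mathcal T$ do not change the reduced state of $\mathcal T$. Therefore, \eqref{up} makes $\theta(a)$ independent of the entire view of the coalition, including its quantum systems.

The independence of the indices is essential to the problem. A third party that distributed correlated indices could simply distribute SPIR queries, but it would then know the delivered index. Here, even the party that prepares $\rho$ learns nothing about $\theta(a)$.

A scheme is valid if it satisfies \eqref{rel}, \eqref{dbp} and \eqref{up}. Its download cost and rate are
\begin{align}
D=\sum_{n=1}^N D_n,\quad D_n=\log|\mathcal A_n|,\quad R=\frac LD.
\end{align}
The capacity $C_E(N,T,K)$ is the supremum of $R$ over all valid schemes, with no restriction on $L$, $M_{1:N}$, $\theta$ or the dimension of $\rho$. Charging for the indices would not affect our results, since their length in our scheme is independent of $L$. The model of \cite{WU} is the case $N=2$, $T=1$ in which $\rho$ consists of two copies of a classical random variable $\mathcal S$; then $S_1=S_2=H(\mathcal S)$.

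\section{Main Results}

Define
\begin{align}
\delta&=K^{-\frac{1}{2(N-T)-1}}, \label{delta}\\
\epsilon_K&=\Big(2(T+1)\binom NT+5N\Big)\delta.
\end{align}
For fixed $N$ and $T$, both tend to zero as $K\to\infty$.

\begin{theorem}\label{thm:cap}
For all $1\leq T<N$ and $K\geq2$, the zero-error capacity of entanglement-assisted RSPIR with classical answers satisfies
\begin{align}
\frac{1}{2(T+1)}\leq C_E(N,T,K)\leq\frac{1+\epsilon_K}{2(T+1)}. \label{main}
\end{align}
Consequently, for fixed $N$ and $T$,
\begin{align}
\lim_{K\to\infty}C_E(N,T,K)=\frac{1}{2(T+1)}.
\end{align}
In the case of $N=T+1$, we also have
\begin{align}
C_E(T+1,T,K)\leq\frac{K+4T}{(T+1)(2K-1)}. \label{sharp}
\end{align}
In particular, $\frac14\leq C_E(2,1,K)\leq\frac{K+4}{4K-2}$.
\end{theorem}

\begin{theorem}\label{thm:ent}
Every valid scheme of rate $R$ satisfies
\begin{align}
S\geq\Big(2(T+1)-\frac{\epsilon_K}{R}\Big)L. \label{entlb}
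\end{align}
For every $K$ and every $\eta>0$, there is a valid scheme whose shared state consists only of EPR pairs and for which both $D$ and $S$ are at most $(1+\eta)\,2(T+1)L$.
\end{theorem}

The last theorem is the benchmark without entanglement. It adapts the counting argument behind the square-root bounds of \cite{PRS,BGKL,KRSY}, and we include it to make the comparison within a single model.

\begin{theorem}\label{thm:sep}
If $\rho$ is a mixture of $N$-partite product states, then every valid scheme satisfies
\begin{align}
R\leq\frac2K\bigg\lceil\Big(\binom{N}{T+1}K\Big)^{\frac1{T+1}}\bigg\rceil .
\end{align}
This remains true if answer $n$ is a quantum system of dimension $2^{D_n}$ and the user decodes with zero error by a joint measurement.
\end{theorem}

Section~\ref{sec:conv} proves the converse parts of Theorems~\ref{thm:cap} and~\ref{thm:ent}, as well as Theorem~\ref{thm:sep}. Section~\ref{sec:ach} gives the scheme.

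\begin{remark}
For fixed $N$ and $T$, Theorems~\ref{thm:cap} and~\ref{thm:sep} show that entanglement multiplies the capacity by $\Omega(K^{T/(T+1)})$. Superdense coding plays no part in this gain, because no quantum system is transmitted during the retrieval.
\end{remark}

\begin{remark}
For $N=T+1$, the asymptotic capacity is exactly half of the classical SPIR capacity $1-\frac TN$. Unlike the SPIR capacity, it does not improve when more databases are added. By Theorem~\ref{thm:ent}, there is also no asymptotic tradeoff between download and shared resource: one scheme minimizes both, and settling for a smaller constant rate does not reduce $S$.
\end{remark}

\begin{remark}
A user who wants $W_k$ can supply the indices of our scheme, drawing them uniformly subject to $\theta(a)=k$. This gives entanglement-assisted $T$-private SPIR at the same rate, with only $K$ possible queries per database. Every tuple of queries, honestly generated or not, reveals exactly one message.
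\end{remark}

\begin{remark}
We do not determine $C_E$ exactly for each finite $K$. The lower bound in \eqref{main} need not be tight for small $K$; for example, rate $\frac12$ is achievable for $N=K=2$ \cite{WU}. Our converse for entangled databases uses both zero error and classical answers. The scheme remains valid if vanishing error or quantum answers are permitted, but we do not claim that it is optimal in those models.
\end{remark}

\section{Converse Proof}\label{sec:conv}

The idea is that one answer of database $n$ must be compatible with two different choices of the other indices, and so must account for two messages. The answers for these two choices come from measurements that cannot in general be made together. We therefore construct a joint distribution for them.

Fix a database $n$. Write an index tuple as $(c,b)$, where $b=a_n$ and $c$ lists the other indices. Write an answer tuple as $(x,y)$, where $y\in\mathcal A_n$ and $x$ lists the other answers. For $W=w$, let $\{F^w_b(y)\}_y$ be the POVM of database $n$, and let $\{E^w_c(x)\}_x$ be the product of the other POVMs. Define operators on the system of database $n$ by
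\begin{align}
\sigma^w_c(x)=\tr_{[N]\setminus\{n\}}\big[(E^w_c(x)\otimes I)\rho\big].
\end{align}
They are positive semidefinite, and $\sum_x\sigma_c^w(x)=\rho_n$. The probability of the answers $(x,y)$ is $\tr(\sigma_c^w(x)F_b^w(y))$.

For two tuples $c,c'$, define auxiliary random variables $X,X'$ by
\begin{align}
P(X=x,X'=x'|W=w)=\frac{\tr(\sigma^w_c(x)\sigma^w_{c'}(x'))}{\tr(\rho_n^2)}. \label{coupling}
\end{align}
These numbers are nonnegative and sum to one. The joint distribution of $(W,X,X')$ does not involve $b$.

\begin{lemma}\label{lem:two}
For all $c,c',b$, with $k=\theta(c,b)$ and $k'=\theta(c',b)$,
\begin{align}
H(W_k,W_{k'}|X,X')\leq\min\{D_n,S_n\}.
\end{align}
\end{lemma}

\begin{Proof}
Fix $(w,x,x')$ of positive probability. Abbreviate $\sigma=\sigma_c^w(x)$, $\sigma'=\sigma_{c'}^w(x')$ and $F_y=F_b^w(y)$, and put
\begin{align}
p(x,y)=\tr(\sigma F_y),\qquad p'(x',y)=\tr(\sigma'F_y).
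\end{align}
Let $\tau=\tr(\sigma\sigma')>0$. Then,
\begin{align}
\tau&=\sum_y\tr\big[(\sigma^{\frac12}F_y^{\frac12})(F_y^{\frac12}\sigma'^{\frac12})(\sigma'^{\frac12}\sigma^{\frac12})\big] \label{t1}\\
&\leq\sqrt\tau\,\sum_y\sqrt{p(x,y)\,p'(x',y)}, \label{t2}
\end{align}
where \eqref{t1} follows from $\sum_yF_y=I$, and \eqref{t2} holds because the absolute value of the trace of a product of three matrices is at most the product of their Frobenius norms. Hence, the set
\begin{align}
G=\{y:\ p(x,y)>0\text{ and }p'(x',y)>0\},
\end{align}
which depends on $(w,x,x')$, is nonempty. By random reliability \eqref{rel}, every $y\in G$ satisfies
\begin{align}
\big(f_{(c,b)}(x,y),\,f_{(c',b)}(x',y)\big)=(w_k,w_{k'}). \label{both}
\end{align}
The decoders do not depend on $w$. So, given $(X,X')$, the pair $(W_k,W_{k'})$ takes at most $|\mathcal A_n|$ values. This proves the bound $D_n$.

Next, consider the distribution $q(y)=\tr(\rho_nF_b^w(y))$ of the answer of database $n$. By the consequence of \eqref{dbp} noted in Section~\ref{sec:model}, it is a function of $w_{\theta(c'',b)}$ alone, for every $c''$. By \eqref{up}, $\theta(c'',b)$ takes at least two values as $c''$ varies. Therefore, $q$ does not depend on $w$.

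We have $q(y)>0$ on $G$. From \eqref{t2} and the Cauchy--Schwarz inequality,
\begin{align}
\frac{\tau}{q(G)}\leq\sum_{y:\,q(y)>0}\frac{p(x,y)\,p'(x',y)}{q(y)}.
\end{align}
For each fixed $w$, the right side sums to one over all $(x,x')$, because $\sum_xp(x,y)=\sum_{x'}p'(x',y)=q(y)$. Thus, \eqref{coupling} gives
\begin{align}
\mathbb E\Big[\frac1{q(G)}\Big]\leq\frac1{\tr(\rho_n^2)}. \label{inv}
\end{align}
Let $\pi(\cdot,\cdot|x,x')$ be the distribution of the left side of \eqref{both} when $y$ is drawn from $q$. It does not depend on $w$, and $\pi(w_k,w_{k'}|x,x')\geq q(G)$. Consequently,
\begin{align}
H(W_k,W_{k'}|X,X')
&\leq\mathbb E\log\frac1{\pi(W_k,W_{k'}|X,X')} \label{e1}\\
&\leq\mathbb E\log\frac1{q(G)} \\
&\leq-\log\tr(\rho_n^2) \label{e2}\\
&\leq S_n, \label{e3}
\end{align}
where \eqref{e1} follows from the nonnegativity of relative entropy, \eqref{e2} from Jensen's inequality and \eqref{inv}, and \eqref{e3} from Jensen's inequality applied to the eigenvalues of $\rho_n$.
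\end{Proof}

The pair $(X,X')$ is short, so it cannot say much about many different messages. To use this, we need the delivered index to vary widely with $b$. With $\delta$ as in \eqref{delta}, call the tuple $(c,b)$ \emph{light at $n$} if $\theta(c,b')=\theta(c,b)$ holds for at most a fraction $\delta$ of the indices $b'\in[M_n]$. Let $\ell_n$ be the probability that a uniform tuple is light at $n$.

\begin{lemma}\label{lem:avg}
For every $n\in[N]$,
\begin{align}
\min\{D_n,S_n\}\geq\Big(2\ell_n-\frac1K\Big)L-4\delta(D-D_n).
\end{align}
\end{lemma}

\begin{Proof}
Fix $c,c'$. Let $J_b$ be the set consisting of $\theta(c,b)$ if $(c,b)$ is light at $n$, and of $\theta(c',b)$ if $(c',b)$ is light at $n$. For uniform $b$, each $k\in[K]$ belongs to $J_b$ with probability at most $2\delta$. Hence,
\begin{align}
\mathbb E_b\,I(W_{J_b};X,X')
&\leq\mathbb E_b\sum_{k\in J_b}I(W_k;X,X'|W_{1:k-1}) \label{a1}\\
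&\leq2\delta\,I(W;X,X') \\
&\leq4\delta(D-D_n), \label{a2}
\end{align}
where \eqref{a1} follows from the chain rule and the independence of the messages, and \eqref{a2} holds because each of $X,X'$ takes at most $2^{D-D_n}$ values. By Lemma~\ref{lem:two},
\begin{align}
\min\{D_n,S_n\}&\geq\mathbb E_b\,H(W_{J_b}|X,X')\\
&\geq L\,\mathbb E_b|J_b|-4\delta(D-D_n).
\end{align}
Now average over independent uniform $c,c'$. Given $b$, the indices $\theta(c,b)$ and $\theta(c',b)$ are independent, and they are uniform by \eqref{up}. They coincide with probability $\frac1K$. Thus, the average of $|J_b|$ is at least $2\ell_n-\frac1K$.
\end{Proof}

The table $\theta$ may ignore some databases, and the databases that matter may change from one tuple to another. Nevertheless, user privacy forces almost every tuple to be light at $T+1$ or more databases.

\begin{lemma}\label{lem:light}
We have
\begin{align}
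\sum_{n=1}^N\ell_n\geq(T+1)\Big(1-\binom NT\delta\Big).
\end{align}
If $N=T+1$, then $\ell_n=1$ for all $n$.
\end{lemma}

\begin{Proof}
If $N=T+1$, then $\delta=\frac1K$, and \eqref{up} says that every tuple is light at every database.

Suppose that $r=N-T\geq2$. Fix a set $\mathcal T$ of size $T$, a value of $a_{\mathcal T}$ and an index $k$. Consider the product of the remaining $r$ index sets. By \eqref{up}, the subset $\Gamma$ on which $\theta=k$ has density $\frac1K$. Let $\Gamma'\subseteq\Gamma$ consist of the tuples that are not light at any $n\notin\mathcal T$.

Project $\Gamma'$ by deleting one coordinate $n\notin\mathcal T$. Above each point of this projection, $\Gamma$ occupies more than a fraction $\delta$ of the line in direction $n$. So the projection has density at most $\frac1{K\delta}$. The Loomis--Whitney inequality \cite{LW} states that the $(r-1)$th power of the density of a subset of a product of $r$ finite sets is at most the product of the densities of its $r$ projections of this kind. Thus, $\Gamma'$ has density at most
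\begin{align}
(K\delta)^{-\frac r{r-1}}=K^{-\frac{2r}{2r-1}}=\frac\delta K.
\end{align}
Summing over $k$ and averaging over $a_{\mathcal T}$, a uniform tuple is light at no database outside $\mathcal T$ with probability at most $\delta$. By a union bound over $\mathcal T$, it is light at $T$ or fewer databases with probability at most $\binom NT\delta$. The claim follows.
\end{Proof}

We can now finish the converse parts of Theorems~\ref{thm:cap} and~\ref{thm:ent}. Summing Lemma~\ref{lem:avg} over $n$,
\begin{align}
\min\{D,S\}&\geq\Big(2\sum_n\ell_n-\frac NK\Big)L-4(N-1)\delta D \label{f1}\\
&\geq2(T+1)L-\epsilon_KD, \label{f2}
\end{align}
where \eqref{f2} follows from Lemma~\ref{lem:light}, from $\frac1K\leq\delta$, and from $L\leq D$, which is implied by \eqref{rel}. The bound on $D$ in \eqref{f2} is the upper bound in \eqref{main}, and the bound on $S$ is \eqref{entlb}. In the case of $N=T+1$, we have $\ell_n=1$ and $\delta=\frac1K$, so \eqref{f1} yields
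\begin{align}
(K+4T)D\geq(T+1)(2K-1)L,
\end{align}
which is \eqref{sharp}.

It remains to prove Theorem~\ref{thm:sep}. We allow quantum answers, which include classical ones. Choose one product state that has positive weight in $\rho$. On this state, the answers also form a product state. Choose a unit vector $\phi_n(a_n,w)$ in the support of its $n$th factor. Then $\bigotimes_n\phi_n(a_n,w)$ lies in the support of the actual answer state. States that can be distinguished with zero error have orthogonal supports. Hence, $w_{\theta(a)}\neq w'_{\theta(a)}$ implies
\begin{align}
\langle\phi_n(a_n,w)|\phi_n(a_n,w')\rangle=0\quad\text{for some }n. \label{orth}
\end{align}

Let $t=\lceil(\binom N{T+1}K)^{1/(T+1)}\rceil$. For each $n$, draw independent uniform indices $a_n^1,\dots,a_n^t$. For $j\in[t]^N$, write $a^j=(a_1^{j_1},\dots,a_N^{j_N})$. If $j$ and $j'$ agree in at most $T$ positions, then conditioning on the shared indices and using \eqref{up} gives $P(\theta(a^j)=\theta(a^{j'}))=\frac1K$. The other pairs $(j,j')$ form a fraction at most $\binom N{T+1}t^{-(T+1)}\leq\frac1K$ of all pairs. So, for some draw, at most a fraction $\frac2K$ of the pairs have equal $\theta$. By the Cauchy--Schwarz inequality, the set $\mathcal K=\{\theta(a^j):j\in[t]^N\}$ then has at least $\frac K2$ elements.

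For this draw, consider the unit vectors $\bigotimes_{n=1}^N\bigotimes_{i=1}^t\phi_n(a_n^i,w)$ in a space of dimension $2^{tD}$. By \eqref{orth}, the vectors for $w$ and $w'$ are orthogonal whenever $w_{\mathcal K}\neq w'_{\mathcal K}$. Therefore, $tD\geq\frac K2L$, which proves Theorem~\ref{thm:sep}.

\section{Achievability}\label{sec:ach}

The general scheme of \cite{WU} downloads one masked block of $L$ symbols for each of the $K$ messages. Here, we place all the messages in a single bilinear form, and the databases use entanglement to evaluate the part of it that their indices select.

Only databases $1,\dots,T+1$ are used. The others have $M_n=|\mathcal A_n|=1$ and hold no part of the state. Each active database draws $a_i\in[K]$, and we set
\begin{align}
\theta(a)=1+\big((a_1+\dots+a_{T+1})\bmod K\big).
\end{align}
Any $T$ databases miss at least one summand, so user privacy \eqref{up} holds.

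\emph{Polynomial spaces.} Let $m=\lceil\log(K+1)\rceil$ and $\nu=(T+1)m$. Let $\mathcal P$ be the polynomial ring over $\mathbb F_2$ in the $\nu$ variables $\xi_{i,j}$, $i\in[T+1]$, $j\in[m]$. Database $i$ represents its index by the monomial
\begin{align}
g_i=\prod_{j=1}^m\xi_{i,j}^{\,a_{i,j}},
\end{align}
where $a_{i,1},\dots,a_{i,m}$ are the binary digits of $a_i$. Write $g_{i:j}=g_ig_{i+1}\cdots g_j$, with the empty product equal to $1$. Each $g_{i:j}$ is a squarefree monomial. The full product $g(a)=g_{1:T+1}$ determines $a$, and $g(a)\neq1$ because $a_i\geq1$.

Fix an integer $d\geq1$. For $0\leq i\leq T$, let $V_i\subset\mathcal P$ be spanned by the monomials in which every exponent is less than $d+i$. Then $\dim V_i=(d+i)^\nu$, and
\begin{align}
g_iV_{i-1}\subseteq V_i\ \ (i\in[T]),\qquad g_{i:j}V_0\subseteq V_1. \label{nest}
\end{align}
For large $d$, these spaces have almost the same dimension, as in \cite{CJ}. We write $V_i^*$ for the space of linear functionals on $V_i$. The message length is $L=d^\nu$. We regard $W_k$ as the element of $V_0^*$ whose values on the $L$ monomials of $V_0$ are its bits.

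\begin{lemma}\label{lem:lambda}
For every realization of the messages, there is a linear functional $\lambda:\mathcal P\to\mathbb F_2$ with the following properties.
\begin{enumerate}
\item For all $a\in[K]^{T+1}$ and $h\in V_0$,
\begin{align}
\lambda\big(g(a)h^2\big)=W_{\theta(a)}(h). \label{embed}
\end{align}
\item The bilinear form $(u,v)\mapsto\lambda(uv)$ on $V_1$ is nondegenerate.
\end{enumerate}
\end{lemma}

\begin{Proof}
We define $\lambda$ on monomials. Consider $g(a)\mu^2$, where $a\in[K]^{T+1}$ and $\mu$ is a monomial in $V_0$. The parities of its exponents determine $g(a)$, and hence $a$ and $\mu$. These monomials are therefore distinct, and none is a square. Set $\lambda(g(a)\mu^2)=W_{\theta(a)}(\mu)$, and set $\lambda=0$ on all other nonsquare monomials. Squaring is linear over $\mathbb F_2$, so \eqref{embed} holds for all $h\in V_0$, whatever values the square monomials receive.

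List the monomials of $V_1$ in increasing lexicographic order as $\mu_1<\mu_2<\cdots$. This order is preserved by multiplication. Set $\lambda=0$ on all square monomials other than the $\mu_j^2$. Let $\Delta_j$ be the determinant of $(\lambda(\mu_i\mu_{i'}))_{i,i'\leq j}$, with $\Delta_0=1$. We choose $\lambda(\mu_1^2),\lambda(\mu_2^2),\dots$ in turn so that every $\Delta_j$ equals $1$. At step $j$, each entry other than $(j,j)$ is the value of $\lambda$ on a monomial smaller than $\mu_j^2$, and is already fixed. Expanding the determinant gives
\begin{align}
\Delta_j=\lambda(\mu_j^2)\Delta_{j-1}+\gamma_j,
\end{align}
where $\gamma_j$ depends only on those entries. Since $\Delta_{j-1}=1$, the choice $\lambda(\mu_j^2)=1+\gamma_j$ gives $\Delta_j=1$. The last step proves the second property.
\end{Proof}

The first property will give reliability, and the second will give database privacy. The construction is deterministic, so all databases compute the same $\lambda$ from $W$. The user does not know $\lambda$.

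\emph{Shared state.} A register of type $V_i$ consists of $\dim V_i$ qubits. Its computational basis is $\{|z\rangle:z\in V_i\}$, and its Hadamard basis is
\begin{align}
\frac1{\sqrt{|V_i|}}\sum_{z\in V_i}(-1)^{s(z)}|z\rangle,\qquad s\in V_i^*.
\end{align}
The databases share the EPR pairs
\begin{align}
|\Psi\rangle=\bigotimes_{i=0}^T\frac1{\sqrt{|V_i|}}\sum_{z_i\in V_i}|z_i\rangle|z_i\rangle,
\end{align}
arranged in a ring. Database $i\in[T]$ holds one copy each of $z_{i-1}$ and $z_i$. Database $T+1$ holds the remaining copies of $z_T$ and $z_0$.

\emph{Answers.} Database $i\in[T]$ applies the unitary
\begin{align}
|z_{i-1}\rangle|z_i\rangle\mapsto|z_{i-1}\rangle|z_i+g_iz_{i-1}\rangle,
\end{align}
which is well defined by \eqref{nest}. It measures the first register in the Hadamard basis, obtaining $s_i\in V_{i-1}^*$, and the second in the computational basis, obtaining $u_i\in V_i$. It defines $r_i\in V_1^*$ by $r_i(v)=\lambda(u_iv)$, and answers
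\begin{align}
A_i=(s_i,r_i).
\end{align}
Database $T+1$ applies the unitary
\begin{align}
|z_T\rangle|z_0\rangle\mapsto(-1)^{\lambda(g_{T+1}z_Tz_0)}|z_T\rangle|z_0\rangle.
\end{align}
It measures both registers in the Hadamard basis, obtaining $s_{T+1}\in V_T^*$ and $s_0\in V_0^*$, and answers
\begin{align}
A_{T+1}=(s_{T+1},s_0).
\end{align}
The user knows every $g_i$ from the indices, and outputs $\widehat W\in V_0^*$ defined by
\begin{align}
\widehat W(h)=s_0(h)+\sum_{i=1}^{T+1}s_i(g_{1:i-1}h)+\sum_{i=1}^Tr_i(g_{i+1:T+1}h). \label{dec}
\end{align}
By \eqref{nest}, each functional is evaluated within its domain.

\emph{Random reliability.} Fix the messages and the indices. All registers are measured in orthonormal bases. Up to a positive constant that is the same for all outcomes, the amplitude of the outcome $(u_{1:T},s_{0:T+1})$ is $\sum_z(-1)^{\varphi(z)}$, where
\begin{align}
\varphi(z)=\lambda(g_{T+1}z_Tz_0)+s_0(z_0)+\sum_{i=1}^{T+1}s_i(z_{i-1}),
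\end{align}
and the sum is over the tuples $z=(z_0,\dots,z_T)$ such that $z_i=g_iz_{i-1}+u_i$ for all $i\in[T]$. These tuples are parametrized by $h=z_0\in V_0$,
\begin{align}
z_i=g_{1:i}h+e_i,\qquad e_i=\sum_{j=1}^ig_{j+1:i}u_j\in V_i.
\end{align}
Put $\varphi_0=\sum_{i=1}^{T+1}s_i(e_{i-1})$, which does not depend on $h$. Substituting,
\begin{align}
\varphi(z)&=\lambda\big(g(a)h^2\big)+\sum_{j=1}^T\lambda(u_j\,g_{j+1:T+1}h)\notag\\
&\quad+s_0(h)+\sum_{i=1}^{T+1}s_i(g_{1:i-1}h)+\varphi_0\\
&=W_{\theta(a)}(h)+\widehat W(h)+\varphi_0, \label{phase}
\end{align}
where \eqref{phase} follows from \eqref{embed}, the definition of $r_j$, and \eqref{dec}. The function $W_{\theta(a)}+\widehat W$ is linear on $V_0$. Therefore,
\begin{align}
\Big|\sum_z(-1)^{\varphi(z)}\Big|=
\begin{cases}|V_0|,&\widehat W=W_{\theta(a)},\\ 0,&\text{otherwise.}\end{cases} \label{amp}
\end{align}
The user thus recovers $W_{\theta(a)}$ with probability one, and \eqref{rel} holds.

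\emph{Database privacy.} By \eqref{amp}, the outcome is uniform over all tuples that satisfy $\widehat W=W_{\theta(a)}$. For each $(u_{1:T},s_{1:T+1})$, exactly one $s_0$ satisfies this equation. Hence, $u_1,\dots,u_T,s_1,\dots,s_{T+1}$ are independent and uniform.

For $i\in[T]$, we have $V_i\supseteq V_1$. So the linear map $u_i\mapsto r_i$ from $V_i$ to $V_1^*$ is onto, by the second property in Lemma~\ref{lem:lambda}. It follows that $(r_{1:T},s_{1:T+1})$ is uniform on a fixed space, for every realization of the messages. The only remaining part of the answers is $s_0$. By \eqref{dec}, it is a fixed function of $(r_{1:T},s_{1:T+1})$, $a$ and $W_{\theta(a)}$. The distribution of the answers therefore depends on the messages only through $W_{\theta(a)}$, which proves \eqref{dbp}.

\emph{Costs.} Each active database sends two functionals and holds two registers, each over a space of dimension at most $(d+T)^\nu$. Thus,
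\begin{align}
\max\{D,S\}\leq2(T+1)\Big(1+\frac Td\Big)^\nu L. \label{cost}
\end{align}
The number $\nu$ depends only on $K$ and $T$. Letting $d\to\infty$ proves the lower bound in \eqref{main} and the second part of Theorem~\ref{thm:ent}. This completes the proofs of both theorems.

The choice $d=\lceil\nu T/\eta\rceil$ makes the factor $(1+\frac Td)^\nu$ in \eqref{cost} at most $e^\eta$. For fixed $T$ and $\eta$, messages of $K^{O(\log\log K)}$ bits are therefore enough. The quantum operations are only CNOT, controlled-$Z$ and Hadamard gates, followed by single-qubit measurements.

Specifically, in the two-database setting of \cite{WU}, the answers and the decoding rule are
\begin{align}
A_1&=(s_1,r_1),\qquad A_2=(s_2,s_0),\\
W_{\theta(a)}(h)&=s_0(h)+s_1(h)+s_2(g_1h)+r_1(g_2h).
\end{align}
The databases share $d^\nu+(d+1)^\nu$ EPR pairs, and each sends this many bits. For every $K$, as $d\to\infty$, the number of EPR pairs per message bit tends to $2$ and the rate tends to $\frac14$.

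\end{document}
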